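# Iterative Model-Fitting and Local Controller Optimization – A Sharp Threshold at Condition Number 3 + 2√2 for Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common loop in model-based reinforcement learning picks a model that explains all past rollouts and executes a controller that is optimal for it. Wüthrich & Schölkopf (2018) proved that a randomly perturbed version converges when the true dynamics are one of $L$ deterministic hypotheses, with a bound that is linear in $L$. We determine when $L$ can be removed, assuming that every hypothesis induces a $\mu$-strongly convex, $\kappa\mu$-smooth cost in the $d$ controller parameters. The answer changes at $\kappa_*=3+2\sqrt2$.

Below $\kappa_*$, the distance to the optimal controller decays at the rate $4\sqrt\kappa(\kappa-1)/(\kappa+1)^2$, down to a floor proportional to the perturbation radius. For $3<\kappa<\kappa_*$ this is the best dimension-free rate. At $\kappa_*$, for small perturbations, the worst case is $\Theta(d^{3/2})$ rounds per halving of the error. Above $\kappa_*$, there are $L=e^{\Omega(d)}$ hypotheses on which every rule for picking a consistent model needs $\Omega(L)$ rounds to reach constant accuracy, whatever the perturbation radius.

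## 1. Introduction

Many model-based reinforcement learning (RL) methods alternate between fitting a dynamics model, optimizing a controller on it, and running that controller on the real system. Wüthrich & Schölkopf (2018) analyzed this loop for a list of $L$ deterministic hypotheses containing the truth. Their algorithm runs each controller twice, once with a random perturbation of size at most $\epsilon$, and discards the hypotheses that mispredict. The proof credits each refutation with one discarded hypothesis. This gives order $L/p_{\min}$ rounds, where $p_{\min}$ is the smallest nonzero probability that a round refutes the adopted hypothesis.

For an expressive model class, $L$ is enormous. One might hope that the dependence on $L$ disappears in the situation most favorable to local optimization, where every model has a smooth, strongly convex cost and we only ask to get close to the optimum. We show that this depends on the condition number $\kappa$, with a threshold at $\kappa_*=3+2\sqrt2\approx5.83$. The table gives the worst case when the optimal controllers of all hypotheses lie in a unit ball.

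| Condition number | Worst case | Restrictions |
|---|---|---|
| $3<\kappa<\kappa_*$ | error in round $K$ between $r^{K-1}$ and $2r^{K-1}$, where $r=\frac{4\sqrt\kappa(\kappa-1)}{(\kappa+1)^2}$ | $\epsilon\to0$; $d>K$ for the lower bound |
| $\kappa=\kappa_*$ | $\Theta(d^{3/2})$ rounds per halving of the error | $\epsilon\to0$ |
| $\kappa>\kappa_*$ | $\Omega(L)$ rounds for constant accuracy | any $\epsilon$; $L\le e^{c(\kappa)d}$ |

The upper bounds hold for every rule of choosing among the consistent models. The first two lower bounds concern the rule of the original algorithm, and the third holds for every rule. Thus above the threshold no change to the model fitting can remove the factor $L$, as long as the fitting returns one consistent hypothesis whose optimal controller is then executed.

## 2. Related Work

The closest work is (Wüthrich & Schölkopf, 2018), whose setting and algorithm we use. We are not aware of a later rate analysis of that algorithm. Slivkins et al. (2025) characterize when greedy play has sublinear regret in noisy bandit and RL problems with a finite model class. Greedy play fails there because a false model agrees with the truth at its own optimum. In our examples each false model is refuted as soon as it is tried, and the difficulty is that this says little about the other models.

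Other algorithms or assumptions give better dependence on $L$. Dong et al. (2021) reach approximate local optima with complexity polynomial in $\log L$, by optimizing a mixture of models from an online learner. Muehlebach et al. (2025) obtain regret logarithmic in $L$ under persistence of excitation. Dong et al. also prove exponential lower bounds for global optimization and for optimism with neural network models. Like those bounds, our exponential bound hides alternatives in many nearly orthogonal directions. Ours holds for every consistent selection rule, uses only strongly convex costs, and reaches down to the exact threshold.

In optimization, minimizing a model of all past data can be exponentially slow, as the nonsmooth example for Kelley's method shows (Nesterov, 2004, Section 3.3.2). Bunin (2014) relates model-based plant optimization to trust regions, the usual remedy for unreliable steps. Sharp contraction conditions are known for repeated retraining in performative prediction, where old data can enlarge the convergent range (Perdomo et al., 2020; Khorsandi et al., 2025). In our setting the direct one-step contraction argument only covers $\kappa<2$, see (10).

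We borrow several tools. Building worst-case functions from interpolation conditions follows Taylor et al. (2017) and Drori & Taylor (2022). The variance step in Theorem 4.2 is adapted from the analysis of core-sets for enclosing balls (Bădoiu & Clarkson, 2003; Yıldırım, 2008). The exponent $3/2$ uses the bound of Welch (1974) and the quadratic-phase bases of Alltop (1980).

## 3. Problem Statement

A deterministic dynamics function $h$, a fixed initial state $x_1$ and a policy $\pi_\theta$ with $\theta\in\mathbb R^d$ generate
$$\mathrm{rollout}(h,\theta)=(x_{1:T},u_{1:T}),\qquad u_t=\pi_\theta(x_t,t),\quad x_{t+1}=h(x_t,u_t,t).$$
The cost of a trajectory is known, and we write $J_h(\theta)=\mathrm{cost}(\mathrm{rollout}(h,\theta))$. The true dynamics $f$ belong to a known finite list $H$ of length $L$.

For $\kappa>1$, we call $H$ **$\kappa$-conditioned** if there is one $\mu>0$ such that every $J_h$, $h\in H$, is $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient. Let $z_h$ be the minimizer of $J_h$. At every other point the gradient is nonzero, so a random perturbation lowers the cost with positive probability. Hence $z_h$ is the only $\epsilon$-local optimum in the sense of Wüthrich & Schölkopf (2018), and their local optimizer must return it.

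Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \Delta=1-2\rho^2=\frac{6\kappa-\kappa^2-1}{(\kappa+1)^2}.$$
Then $\Delta$ has the sign of $\kappa_*-\kappa$. We rescale the cost so that $\mu=1-\rho$ and $\kappa\mu=1+\rho$. The assumption then says exactly that
$$\psi_h(\theta):=\tfrac12|\theta|^2-J_h(\theta)$$
has a $\rho$-Lipschitz gradient. The minimizer is characterized by $\nabla\psi_h(z_h)=z_h$.

Every finite family of such functions comes from a control problem. Take a scalar state, $T=2$, $x_1=0$, and
$$\pi_\theta\equiv\theta,\qquad h(x,u,t)=\psi_h(u),\qquad \mathrm{cost}=\tfrac12|u_1|^2-x_2. \tag{1}$$
Two hypotheses then give the same rollout at $\theta$ exactly when their functions $\psi$ agree at $\theta$. Our lower bounds use (1), while our upper bounds hold for arbitrary control problems.

We use the following theorem of Wells (1973); see (Azagra et al., 2018, Proposition 3.2 and Theorem 3.4).

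**Extension theorem.** *Consider any family of triples $(y,v,g)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$. There is a function $\psi$ on $\mathbb R^d$ with $\rho$-Lipschitz gradient such that $\psi(y)=v$ and $\nabla\psi(y)=g$ for all triples if and only if every two triples satisfy*
$$\Big|v-v'-\tfrac12\langle g+g',\,y-y'\rangle\Big|\le\frac{\rho^2|y-y'|^2-|g-g'|^2}{4\rho}. \tag{2}$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

## 4. Algorithm

**Algorithm 1** (Wüthrich & Schölkopf, 2018, with a general selection rule)

> **initialize:** $H^1\leftarrow H$
> **for** $k=1$ **to** $K$ **do**
> &emsp; select $h^k\in H^k$ and set $\theta^k\leftarrow z_{h^k}$
> &emsp; draw $\delta^k$ uniformly from the ball of radius $\epsilon>0$ and set $y_k\leftarrow\theta^k+\delta^k$
> &emsp; $H^{k+1}\leftarrow$ the members of $H^k$ that reproduce $\mathrm{rollout}(f,\theta^k)$ and $\mathrm{rollout}(f,y_k)$
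> **return** $\theta^K$

A *selection rule* may use $H$, $\epsilon$, $K$, all past rollouts and its own randomness. Optimism and posterior sampling are examples. The original algorithm uses the *first-in-list* rule, which selects the first member of $H^k$.

Let $S_k=\{z_h:h\in H^k\}$, and let $R_k$ be the radius of the smallest ball containing $S_k$. These radii are nonincreasing. Since $\theta^k$ and $z_f$ lie in $S_k$, we have $|\theta^k-z_f|\le2R_k$.

Moreover, $R_k^2$ is the largest variance $\mathbb E|z-\mathbb Ez|^2$ of a distribution on $S_k$. Indeed, no variance exceeds $R_k^2$, and equality is attained because the center of the smallest ball is a convex combination of points of $S_k$ on its boundary.

Although the algorithm never measures a gradient, the perturbation makes the surviving models predict one correctly.

**Lemma 4.1.** *Let $H$ be $\kappa$-conditioned and put $g_k=\nabla\psi_f(y_k)$. Almost surely, for all $k$ and all $h\in H^{k+1}$, we have $\psi_h(y_k)=\psi_f(y_k)$ and $\nabla\psi_h(y_k)=g_k$. In particular,*
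$$|z-g_k|\le\rho\,|z-y_k|\qquad\text{for all }z\in S_{k+1}. \tag{3}$$

*Proof.* Equal rollouts have equal costs, so $F=\psi_h-\psi_f$ vanishes at $y_k$. By the implicit function theorem, $\{F=0,\ \nabla F\ne0\}$ is a null set. Given the past, $y_k$ has a density, so it almost surely avoids these sets for all $h\in H$. Finally, $z_h-g_k=\nabla\psi_h(z_h)-\nabla\psi_h(y_k)$, which gives (3). □

For the rest of this section we work on the event of Lemma 4.1.

**Theorem 4.2.** *Let $H$ be $\kappa$-conditioned with $\kappa<\kappa_*$, and let*
$$r=\sqrt{1-\Delta^2}=2\rho\sqrt{1-\rho^2}=\frac{4\sqrt\kappa\,(\kappa-1)}{(\kappa+1)^2}<1.$$
*For every selection rule, almost surely,*
$$|\theta^K-z_f|\le2r^{K-1}R_1+4\epsilon/\Delta .$$

*Proof.* Define
$$a=\frac{1-\rho^2}{\rho^2}>1,\qquad p=\frac{a-1}{2a}. \tag{4}$$
Then $1+pa=(a+1)/2$, $\ \Delta=(a-1)/(a+1)$, and $(1-p)(1+pa)=(a+1)^2/(4a)=r^{-2}$.

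Take a distribution $\nu$ on $S_{k+1}$ with variance $R^2:=R_{k+1}^2$ and mean $m$. Squaring (3) and averaging gives
$$R^2+|m-g_k|^2\le\rho^2\big(R^2+|m-y_k|^2\big).$$
Hence $|m-y_k|\ge\sqrt a\,R$, and so $D:=|m-\theta^k|\ge\sqrt a\,R-\epsilon$.

Now mix $\nu$ with a point mass of weight $p$ at $\theta^k$. The mixture is supported on $S_k$ and has variance $(1-p)(R^2+pD^2)$. By Cauchy–Schwarz,
$$R_k\ge\sqrt{\frac{1-p}{1+pa}}\,\big(R+p\sqrt a\,D\big)\ge\frac1r\Big(R-\frac{p\sqrt a}{1+pa}\,\epsilon\Big)=\frac1r\Big(R-\frac{\Delta}{\sqrt a}\,\epsilon\Big).$$
Thus $R_{k+1}\le rR_k+\Delta\epsilon$. Iterating and using $1-r\ge\Delta^2/2$ proves the claim. □

At $\kappa=\kappa_*$ we have $r=1$, and progress comes only from the finiteness of the dimension. Here we also use that surviving models predict the cost values correctly.

**Theorem 4.3.** *Let $H$ be $\kappa$-conditioned with $\kappa\le\kappa_*$. For every selection rule, almost surely,*
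$$|\theta^K-z_f|\le C\exp\big(-cK/d^{3/2}\big)R_1+C\sqrt d\,\epsilon .$$

*Proof.* The list is also $\kappa_*$-conditioned, so we may take $\rho^2=1/2$. We prove the following claim for an absolute constant $c_0\in(0,1]$.

> Let $0<\eta\le1$ and $n=2\lceil\eta^{-2}\rceil$. If $\epsilon\le\eta R_k$ and $R_{k+n}^2\ge(1-\eta)R_k^2$, then $\eta\ge c_0/\sqrt d$.

Applied with $\eta=c_0/(2\sqrt d)$, the claim shows that $R_k^2$ shrinks by the factor $1-\eta$ every $n=O(d)$ rounds until $R_k<\epsilon/\eta$. This gives the theorem.

To prove the claim, renumber the rounds so that $k=1$. Translate and rescale $\theta$, rescaling the cost accordingly, so that the smallest ball containing $S_1$ is the unit ball. Define $\psi_h$ and $g_i$ in these coordinates, and write $z_i=\theta^i$. Then $|z_i|\le1$ and $|y_i-z_i|\le\eta$.

We write $\operatorname{rms}$ for the root mean square over $i\le n$, or over pairs $i,j\le n$. A quantity considered only for some of the indices is set to zero for the others. The plan is to show that $\operatorname{rms}\langle z_i,z_j\rangle=O(\eta)$ over the last $n/2$ rounds, which is impossible in $\mathbb R^d$ if $\eta$ is too small.

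**The slack in (3)**

Let $s_i(z)=|z-y_i|^2-2|z-g_i|^2$. By (3), $s_i\ge0$ on $S_{i+1}$. For $|z|\le1$,
$$s_i(z)=|z_i|^2-|z|^2-2|g_i|^2-2\langle z,z_i\rangle+4\langle z,g_i\rangle+O(\eta). \tag{5}$$
Take a distribution $\nu$ on $S_{n+1}$ with variance $V\ge1-\eta$ and mean $m$. Since $V+|m|^2\le1$, we have $|m|^2\le\eta$. Put $\sigma_i=\mathbb E_\nu s_i$ and $\xi_i=\eta+|\langle m,z_i\rangle|$. Then $\sigma_i=|m-y_i|^2-V-2|m-g_i|^2$, so
$$\sigma_i+2|m-g_i|^2+(1-|z_i|^2)=|m-y_i|^2-|z_i|^2+1-V=O(\xi_i).$$
The three terms on the left are nonnegative. Hence
$$\sigma_i=O(\xi_i),\qquad |g_i|^2=O(\xi_i),\qquad 1-|z_i|^2=O(\xi_i). \tag{6}$$
For $i<j$, equation (5) now gives
$$2\langle z_i,z_j\rangle=-s_i(z_j)+O\big(\xi_i+\xi_j+|\langle z_j,g_i\rangle|\big),\qquad s_i(z_j)\ge0. \tag{7}$$

**The controllers spread over many directions**

Let $G$ be the matrix with entries $\langle z_i,z_j\rangle/n$, and put $\Lambda=\max\{\lambda_{\max}(G),\eta\}$. For every vector $v$ we have $\operatorname{rms}\langle z_i,v\rangle\le\sqrt\Lambda\,|v|$. With (6), this yields
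$$\operatorname{rms}\xi_i\le2\sqrt{\eta\Lambda},\qquad \operatorname{rms}|g_i|=O\big((\eta\Lambda)^{1/4}\big),\qquad \operatorname{rms}\langle z_j,g_i\rangle=O\big(\eta^{1/4}\Lambda^{3/4}\big).$$

Let $G_+$ be the entrywise positive part of $G$. Its diagonal has Frobenius norm at most $n^{-1/2}\le\eta$, so (7) gives $\|G_+\|_F=O(\eta^{1/4}\Lambda^{3/4})$. Let $v\in\mathbb R^n$ be a unit vector and $\tilde v$ its entrywise absolute value. The entrywise absolute value of $G$ is $2G_+-G$, and $G$ is positive semidefinite. Therefore
$$v^\top Gv\le\tilde v^\top(2G_+-G)\tilde v\le2\|G_+\|_F.$$
Thus $\Lambda=O(\eta^{1/4}\Lambda^{3/4})$, and we conclude that
$$\Lambda=O(\eta),\quad \operatorname{rms}\xi_i=O(\eta),\quad \operatorname{rms}|g_i|=O(\sqrt\eta),\quad \operatorname{rms}\langle z_j,g_i\rangle=O(\eta). \tag{8}$$

Let $\bar z$ and $\bar g$ be the averages of $z_i$ and $g_i$ over $i\le n/2$. By (8), $|\bar g|=O(\sqrt\eta)$. Since $|\bar z|^2$ is the average of $\langle z_i,\bar z\rangle$ over $i\le n/2$, it is at most $\sqrt{2\Lambda}\,|\bar z|$. So $|\bar z|=O(\sqrt\eta)$ as well.

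**The cost values force the slack to be small**

For $h\in H^{i+1}$, Lemma 4.1 allows us to apply (2) to the triples $(z_h,\psi_h(z_h),z_h)$ and $(y_i,\psi_f(y_i),g_i)$. It shows that
$$U_i(h):=s_i(z_h)+4\psi_h(z_h)-4\psi_f(y_i)-2\langle z_h+g_i,\,z_h-y_i\rangle$$
satisfies $|U_i(h)-s_i(z_h)|\le s_i(z_h)/\sqrt2$. In particular,
$$0\le s_i(z_h)/4\le U_i(h)\le2s_i(z_h). \tag{9}$$
On expanding $U_i(h)$, the terms $\langle z_h,y_i\rangle$ cancel. What remains is a function of $h$, plus a function of $i$, plus $2\langle z_h,g_i\rangle$. Therefore
$$U_i(h)+U_{i'}(h')=U_i(h')+U_{i'}(h)+2\langle z_h-z_{h'},\,g_i-g_{i'}\rangle .$$

Take $i'\le n/2<i<j\le n$, $h=h^j$ and $h'\in H^{n+1}$, so that (9) applies to all four terms $U$. Averaging over $i'$ and over $z_{h'}\sim\nu$ gives
$$\tfrac18s_i(z_j)\le\sigma_i+\frac2n\sum_{i'\le n/2}s_{i'}(z_j)+\langle z_j-m,\,g_i-\bar g\rangle .$$
By (5) and (6), the middle term is at most $O(\xi_j)+\langle z_j,4\bar g-2\bar z\rangle$. After this substitution, every term on the right has rms $O(\eta)$, by (8) and because $|m|$, $|\bar g|$ and $|\bar z|$ are $O(\sqrt\eta)$. Since the left side is nonnegative, $\operatorname{rms}s_i(z_j)=O(\eta)$ over $n/2<i<j$.

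**Counting dimensions**

Let $M=\frac2n\sum_{i>n/2}z_iz_i^\top$. By (7), (8) and the last estimate,
$$\|M\|_F^2=\frac4{n^2}\sum_{i,j>n/2}\langle z_i,z_j\rangle^2=O(\eta^2+1/n)=O(\eta^2).$$
By (6) and (8), $\operatorname{tr}M=1-O(\eta)$. The inequality $\operatorname{tr}M\le\sqrt d\,\|M\|_F$ now gives $1=O(\eta\sqrt d)$, which is the claim. □

For arbitrary $\kappa$ there is still a bound that is exponential in $d$. For $z,z'\in S_{k+1}$, inequality (3) gives $|z-z'|\le\rho(2|z-y_k|+|z-z'|)$, that is,
$$|z-z'|\le(\kappa-1)\,|z-y_k|. \tag{10}$$
For each $z$ we can choose $z'$ with $|z-z'|\ge R_{k+1}$. So if $\epsilon\le R_1/(4\kappa)$ and $R_{n+1}>R_1/2$, then $\theta^1,\dots,\theta^{n+1}$ are pairwise at least $R_1/(4\kappa)$ apart. Comparing volumes shows that the radius halves within $(1+8\kappa)^d$ rounds.

## 5. Lower Bounds

We start above the threshold. Suppose the data look as if they came from $J(\theta)=\frac12|\theta|^2$, and were collected at a unit vector $y$. By (3), a surviving model can have its optimum at a unit vector orthogonal to $y$ only if $1\le\rho\sqrt2$, that is, only if $\kappa\ge\kappa_*$. Once this inequality is strict, there is room for exponentially many such models.

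**Theorem 5.1.** *Let $\kappa>\kappa_*$ and $2\le L\le\exp(\Delta^2d/384)$. There is a $\kappa$-conditioned list $H$ of length $L$ with $R_1\le1$ and the following property. For every $\epsilon>0$, every $K$ and every selection rule, there is $f\in H$ such that, with probability at least $1-2K/L$,*
$$|\theta^k-z_f|\ge1\quad\text{and}\quad J_f(\theta^k)-J_f(z_f)=\tfrac12\qquad\text{for all }k\le K.$$

*Proof.* Put $\gamma=|\Delta|/8$. For a uniformly random unit vector $\omega$ and a fixed unit vector $z$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\mathbb P\big(|\langle\omega,z\rangle|>\gamma\big)\le2e^{-\gamma^2d/2}\le2L^{-3}. \tag{11}$$
By a union bound, there are unit vectors $z_1,\dots,z_L$ with $|\langle z_l,z_m\rangle|\le\gamma$ for $l\ne m$.

**The hypotheses**

Let
$$Z_l=\big\{y:\ 4|\langle z_l,y\rangle|\le\rho^2(|y|^2-1)+|\Delta|\big\}.$$
For the triples $(z_l,\frac12,z_l)$ and $(y,0,0)$, condition (2) reads
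$$2\rho|\langle z_l,y\rangle|+2\rho^2\langle z_l,y\rangle\le\rho^2(|y|^2-1)+|\Delta|,$$
which holds for $y\in Z_l$. Two triples of the form $(y,0,0)$ always satisfy (2). Hence there is $\psi_l$ with $\rho$-Lipschitz gradient that vanishes on $Z_l$ and has $\psi_l(z_l)=\frac12$ and $\nabla\psi_l(z_l)=z_l$. Let $H_l$ be the corresponding dynamics (1). Its optimal controller is $z_l$, with cost $0$.

**A round refutes only the selected hypothesis**

Call a unit vector $\omega$ *good* if $|\langle\omega,z_l\rangle|\le\gamma$ for all $l$. Let $\omega$ be good, $s\ge0$, $l\neq m$ and $y=z_m+s\omega$. Since $\frac12<\rho^2<1$,
$$\rho^2(|y|^2-1)+|\Delta|-4|\langle z_l,y\rangle|\ \ge\ \tfrac12s^2-6\gamma s+4\gamma\ \ge\ 4\gamma-18\gamma^2\ \ge\ 0 .$$
So $y\in Z_l$ for every $s\ge0$. By (11), the directions of $\delta^1,\dots,\delta^K$ are all good except with probability at most $2K/L^2\le K/L$.

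**No selection rule finds the truth**

We may assume $K<L/2$. Draw $f$ uniformly from $H$. Consider a reference run that uses the same random numbers as the real run, but in which all rollouts are generated by $\psi\equiv0$. If all directions are good, each of its rounds discards exactly the selected hypothesis, so the run is well defined.

The reference run is independent of $f$, so it selects $f$ with probability at most $K/L$. If all directions are good and it does not select $f$, then by induction the real run coincides with it. In that case each $\theta^k$ is some $z_m\ne z_f$. Hence $|\theta^k-z_f|^2\ge2-2\gamma\ge1$ and $J_f(\theta^k)=\frac12$. Averaging over $f$ proves the theorem. □

In this example a false hypothesis is refuted by its own unperturbed rollout, so $p_{\min}=1$. The order $L/p_{\min}$ is therefore attained, even if only constant accuracy is required.

At and below the threshold we use an unfavorable order of the list.

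**Lemma 5.2.** *Let $\psi$ have a $\rho$-Lipschitz gradient. Let $z_1,\dots,z_K\in\mathbb R^d$, and let $v_j\ne\psi(z_j)$ be numbers such that, for all $i<j$, the triples $(z_j,v_j,z_j)$ and $(z_i,\psi(z_i),\nabla\psi(z_i))$ satisfy (2) strictly. Then there are $\epsilon_0>0$ and a $\kappa$-conditioned list $(H_1,\dots,H_K,f)$, with $\psi_f=\psi$ and $z_{H_j}=z_j$, on which the first-in-list rule gives $\theta^k=z_k$ for all $k\le K$ whenever $\epsilon\le\epsilon_0$.*

*Proof.* By continuity, there is $\epsilon_0>0$ such that the strict inequalities persist when $z_i$ is replaced by any point within distance $\epsilon_0$. Any two triples taken from $\psi$ satisfy (2). The extension theorem therefore gives $\psi_j$ that equals $\psi$ on the $\epsilon_0$-balls around $z_1,\dots,z_{j-1}$ and has $\psi_j(z_j)=v_j$ and $\nabla\psi_j(z_j)=z_j$. Define the dynamics by (1). By induction, $H_j$ survives rounds $1,\dots,j-1$, is selected in round $j$, and is refuted there because $v_j\ne\psi(z_j)$. □

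The next result shows that the geometric term in Theorem 4.2 is optimal within a factor of two.

**Theorem 5.3.** *Let $3<\kappa<\kappa_*$ and $d>K$. There is a $\kappa$-conditioned list of length $K+1$ with $R_1\le1$ such that, for all sufficiently small $\epsilon$, the first-in-list rule has $|\theta^k-z_f|\ge r^{k-1}$ for all $k\le K$.*

*Proof.* Since $\kappa>3$, we can choose $\rho_0\in[\frac12,\rho)$. Put $r_0=2\rho_0\sqrt{1-\rho_0^2}<r$, and take $\rho_0$ so close to $\rho$ that $\sqrt2\,r_0^{K-1}\ge r^{K-1}$. Define $a$ and $p$ by (4) with $\rho_0$ in place of $\rho$.

**The configuration**

With an orthonormal sequence $e_1,e_2,\dots$, let
$$g_k=p\sqrt a\sum_{j>k}r_0^je_j\quad(0\le k\le K),\qquad z_k=g_k+\sqrt a\,r_0^ke_k\quad(1\le k\le K).$$
These vectors lie in the span of $e_1,\dots,e_K,g_K$, which we embed in $\mathbb R^d$. We also allow the index $\infty$, with $z_\infty=g_\infty=0$ and $r_0^\infty=0$.

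Since $p^2a\,r_0^2=1-r_0^2$, we have $|g_k|=r_0^k$ and $|z_k|^2=(1+a)r_0^{2k}=r_0^{2k}/\rho_0^2$. For $0\le i<j$ we have $\langle g_i,z_j\rangle=(1+pa)r_0^{2j}=\frac12|z_j|^2$, and hence $|z_j-g_i|=r_0^i$. The case $i=0$ shows that all $z_j$, including $z_\infty$, lie on a unit sphere.

For $1\le i<j$, the vector $e_i$ is orthogonal to $g_i$, $g_j$ and $z_j$, and $g_i-g_j$ is orthogonal to $g_j$. Thus
$$|z_j-g_i|=\rho_0|z_j-z_i|=r_0^i,\qquad |g_i-g_j|^2=r_0^{2i}-r_0^{2j}. \tag{12}$$

All our triples will have the form $(y,\frac12|g|^2,g)$. For two such triples, the left side of (2) equals
$$\tfrac12\big|\langle g+g',\,(y-g)-(y'-g')\rangle\big|. \tag{13}$$

**The true dynamics**

Take the triples $(z_i,\frac12|g_i|^2,g_i)$ for $i\in\{1,\dots,K,\infty\}$. For $i<j$, the quantity (13) is $\frac12pa\,r_0^{2j}=(a-1)r_0^{2j}/4$. The right side of (2) increases with $\rho$, so by (12) it is at least $r_0^{2j}/(4\rho_0)$. Condition (2) holds because
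$$(a-1)\rho_0=\frac{1-2\rho_0^2}{\rho_0}\le1\qquad\text{for }\rho_0\ge\tfrac12.$$
Let $\psi_f$ be an extension. The triple with index $\infty$ gives $z_f=0$.

**The false hypotheses**

Put $v_j=\frac12|z_j|^2$, which differs from $\psi_f(z_j)=\frac12|g_j|^2$. For $(z_j,v_j,z_j)$ and the true triple with index $i<j$, the quantity (13) vanishes. The right side of (2) is positive, by (12) and $\rho>\rho_0$. So Lemma 5.2 applies, and
$$|\theta^k-z_f|=r_0^k/\rho_0=2\sqrt{1-\rho_0^2}\;r_0^{k-1}\ge\sqrt2\,r_0^{k-1}\ge r^{k-1}.\qquad□$$

The last construction works in every dimension and includes the threshold itself.

**Theorem 5.4.** *Let $3<\kappa\le\kappa_*$ and $d,K\ge1$. There is a $\kappa$-conditioned list of length $K+1$ with $R_1\le1$ such that, for all sufficiently small $\epsilon$, the first-in-list rule has*
$$|\theta^k-z_f|\ge\exp\big(-C(\Delta^2+d^{-3/2})(k-1)\big)\qquad\text{for all }k\le K.$$

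*Proof.* Here $\frac14<\rho^2\le\frac12$ and $0\le\Delta<\frac12$. The truth is $\psi_f\equiv0$, so $z_f=0$. The controllers will run through the vertices of a sequence of slowly shrinking, nearly orthogonal regular simplices.

**The directions**

Suppose first that $d\ge68$, and let $q$ be the largest prime not exceeding $d/4$. Then $q\ge17$, and $q\ge d/8$ by Bertrand's postulate. For $A\in\mathbb Z_q$, the vectors
$$\big(q^{-1/2}e^{2\pi\mathrm i(Ax^2+Bx)/q}\big)_{x\in\mathbb Z_q},\qquad B\in\mathbb Z_q,$$
form an orthonormal basis of $\mathbb C^q$. Inner products between different bases are normalized quadratic Gauss sums and have modulus $q^{-1/2}$.

Work in $\mathbb C^q\oplus\mathbb C^q\cong\mathbb R^{4q}\subseteq\mathbb R^d$. List basis $A=0$ in the first summand and then in the second, do the same for $A=1$, and so on, repeating with period $2q^2$. Call the resulting unit vectors $e_1,e_2,\dots$. They are orthogonal if $0<|i-j|\le q$, and $|\langle e_i,e_j\rangle|\le q^{-1/2}$ if $0<|i-j|<2q^2$. Consequently
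$$|\langle e_i,e_j\rangle|\le|i-j|\,q^{-3/2}\qquad\text{for all }i\ne j.$$

With the convention $1/0=\infty$, put
$$b=\Big\lfloor\min\Big\{1+\frac1{2\Delta},\ \frac{q^{3/4}}4\Big\}\Big\rfloor\ge2,\qquad \alpha=\frac1{b-1}\ge2\Delta .$$
Split the sequence into consecutive blocks of length $b$. Each block is orthonormal. Let $w_k$ be $e_k$ minus the mean of its block, multiplied by $\sqrt{b/(b-1)}$. These are unit vectors, and for $i\ne j$,
$$\langle w_i,w_j\rangle=-\alpha\ \text{ within a block},\qquad |\langle w_i,w_j\rangle|\le\alpha m\ \text{ for blocks }m\ge1\text{ apart}. \tag{14}$$
For the second statement, indices in such blocks differ by at most $2mb$. So the original inner products have modulus at most $2mb\,q^{-3/2}\le m/(8b)$. Centering and normalizing multiply this bound by at most $4b/(b-1)$.

If $d<68$, take $b=\alpha=1$ and let all $w_k$ be the same unit vector. Then (14) and $\alpha\ge2\Delta$ still hold. In both cases,
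$$\alpha/b\le2/b^2=O(\Delta^2+d^{-3/2}). \tag{15}$$

**The false hypotheses**

Let
$$z_k=e^{-8\alpha\lfloor(k-1)/b\rfloor}w_k,\qquad v_k=\tfrac12(1+\alpha)|z_k|^2\ne0 .$$
Take $i<j$ in blocks $m\ge0$ apart, and put $s=e^{8\alpha m}$ and $\tau=\langle w_i,w_j\rangle$. The strict form of (2) for $(z_j,v_j,z_j)$ and $(z_i,0,0)$ is
$$2\rho\,|\alpha+s\tau|<\rho^2(s^2-1-2s\tau)-\Delta .$$

If $m=0$, the left side is zero and the right side is $2\rho^2\alpha-\Delta>0$.

If $m\ge1$, divide both sides by $s$. The left side becomes at most $\sqrt2(\alpha+\alpha m)<3\alpha m$. Since $s-1/s\ge16\alpha m$, the right side becomes at least $\frac14\cdot14\alpha m-\frac12\alpha\ge3\alpha m$.

So Lemma 5.2 applies and gives $|\theta^k-z_f|=|z_k|\ge e^{-8\alpha(k-1)/b}$. The theorem follows from (15). □

Since $r\le e^{-\Delta^2/2}$, Theorems 4.2, 4.3 and 5.4 match. For $3<\kappa\le\kappa_*$ and $\epsilon\to0$, the worst-case error of the original algorithm decays with exponent $\Theta(\Delta^2+d^{-3/2})$ per round, uniformly in $\kappa$ and $d$.

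## 6. Discussion

For smooth, strongly convex costs and small perturbations, the linear dependence on the number of hypotheses can be replaced by a bound polynomial in the dimension exactly when $\kappa\le3+2\sqrt2$. Below this value the dimension drops out too. The random perturbation does more than refute the adopted model, since it makes all surviving models predict a gradient correctly. Above the threshold, however, no perturbation radius is enough.

The slow behavior comes from optimizing a single model to completion. Suppose we keep the same rollouts and the same elimination, but take one gradient step, $\theta^{k+1}=y_k-\nabla J_h(y_k)$, on the normalized cost of any $h\in H^{k+1}$. The proof of Lemma 4.1 still applies, so $\theta^{k+1}=g_k$. Then (3) gives
$$|\theta^{k+1}-z_f|\le\rho\,\big(|\theta^k-z_f|+\epsilon\big)$$
for every $\kappa$, including on the instances of Theorem 5.1.

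We have not shown that the rate $r$ is optimal for $\kappa\le3$, and we have not optimized the terms proportional to $\epsilon$. Theorems 5.3 and 5.4 use an unfavorable order of the list, so a good selection rule may be faster at and below the threshold. Finally, Lemma 4.1 relies on exact consistency, and it remains open whether a similar threshold exists for stochastic dynamics.

## References

Alltop, W. O. Complex sequences with low periodic correlations. *IEEE Transactions on Information Theory*, 26(3):350–354, 1980.

Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018. arXiv:1706.02235.

Bădoiu, M. and Clarkson, K. L. Smaller core-sets for balls. In *SODA*, 2003.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

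Bunin, G. A. On the equivalence between the modifier-adaptation and trust-region frameworks. *Computers & Chemical Engineering*, 2014. arXiv:1312.6464.

Dong, K., Yang, J., and Ma, T. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In *NeurIPS*, 2021. arXiv:2102.04168.

Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022. arXiv:2101.09740.

Khorsandi, P., Gupta, R., Mofakhami, M., Lacoste-Julien, S., and Gidel, G. Tight lower bounds and improved convergence in performative prediction. In *NeurIPS*, 2025. arXiv:2412.03671.

Muehlebach, M., He, Z., and Jordan, M. I. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910, 2025.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. In *ICML*, 2020.

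Slivkins, A., Xu, Y., and Zuo, S. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399, 1974.

Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8:135–152, 1973.

Wüthrich, M. and Schölkopf, B. Iterative model-fitting and local controller optimization – Towards a better understanding of convergence properties. *FAIM Workshop on Prediction and Generative Modeling in Reinforcement Learning*, 2018.

Yıldırım, E. A. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization*, 19(3):1368–1391, 2008.
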